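\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Central Limit Theorems for Classical Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical multidimensional scaling recovers a configuration of points from their pairwise dissimilarities. Li, Tang, Charon and Priebe gave central limit theorems for the recovered points under three noise models. We prove all three theorems by one short argument. The simplification comes from a different choice of the aligning rotation, which reduces the perturbation analysis to two exact identities involving a single residual matrix. The residual is controlled by second moments and a crude bound on the norm of the noise. The proof covers unbounded latent positions, errors that are not identically distributed, and the whole range $nq_n\gg\log^4 n$ of observation probabilities.
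\end{abstract}

\section{Background and Overview}

Many data sets record only how dissimilar each pair of objects is. Classical multidimensional scaling (CMDS), which goes back to \citet{Torgerson}, turns such data into points of a Euclidean space. To draw inferences from these points, one needs to know how errors in the dissimilarities move them. \citet{LTCP} answered this question for three kinds of error: after a rotation, each embedded point fluctuates on the scale $n^{-1/2}$, and its limit law is a mixture of Gaussians.

The theorems below are theirs; our contribution is the proof. The usual approach aligns the noisy eigenvectors with the true ones, and must then show that the alignment nearly commutes with powers of the eigenvalue matrices. We instead multiply the estimated Gram matrix by the transposed pseudoinverse of the true configuration. This produces the linear term of the expansion and, at the same time, a nearly orthogonal matrix that supplies the rotation.

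\subsection{Review of Classical Multidimensional Scaling}

Let $\one\in\R^n$ be the vector of ones and let $P=I-\one\one^\top/n$. For a symmetric dissimilarity matrix $\Delta$, write $\Delta^2$ for its entrywise square and put $\hat B=-\frac12P\Delta^2P$. The CMDS embedding of $\Delta$ into $\R^d$ is
\[
\hat X=U_{\hat B}S_{\hat B}^{1/2}\in\R^{n\times d},
\]
where the diagonal matrix $S_{\hat B}$ holds the $d$ largest eigenvalues of $\hat B$ and $U_{\hat B}$ holds orthonormal eigenvectors for them. In our setting these eigenvalues are positive with probability tending to one, and $\hat X$ may be defined arbitrarily otherwise. We write $A_i$ for the $i$th row of a matrix $A$, viewed as a column vector.

Suppose that $D_{jk}=\|Z_j-Z_k\|$ for points $Z_1,\dots,Z_n\in\R^d$ with average $\bar Z$, and let $X$ have rows $X_j=Z_j-\bar Z$. Expanding the squares and using $P\one=0$ gives
\begin{equation}\label{eq:gram}
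-\tfrac12PD^2P=XX^\top .
\end{equation}
Thus CMDS recovers $X$ from exact distances, up to an orthogonal transformation.

\section{Noise Model and Embedding}

We use the three models of \citet{LTCP}. In each of them $Z_1,Z_2,\dots$ are i.i.d.\ from a sub-Gaussian distribution $F$ on $\R^d$, with mean $\mu$ and invertible covariance matrix $\Xi$. The dimension $d$ is fixed, $D$ and $X$ are as above, and the noise variables $E_{jk}$ and $\delta_{jk}$ are independent of the points.

\subsection{Model 1: $\Delta^2=D^2+E$}

Here the squared distances are perturbed, by a matrix $E$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\E E_{jk}=0$;
\item $E$ is symmetric with zero diagonal;
\item the $E_{jk}$, $j<k$, are independent with variance $\sigma^2$;
\item for some constant $K$, $\PP\{|E_{jk}|>t\}\le 2e^{-t^2/K^2}$ for all $j,k,n$ and $t\geq0$.
\end{enumerate}
The errors may have different laws. We have made explicit that $K$ is common to all of them. Some uniformity is necessary, since bounded errors of variance $\sigma^2$ can all vanish with probability arbitrarily close to one.

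\subsection{Model 2: $\Delta=D+E$}

Here the distances themselves are perturbed. Besides (i)--(iv) we assume (v): $\E E_{jk}^3=\gamma$ and $\E E_{jk}^4=\xi$ for all $j<k$.

\subsection{Model 3: Matrix Completion}

Here each distance is observed with probability $q_n$ and is otherwise recorded as zero. That is, $\Delta_{jk}=\Delta_{kj}=\delta_{jk}D_{jk}$ for $j\le k$, with independent Bernoulli$(q_n)$ variables $\delta_{jk}$.

\subsection{Related Works}

The proof in \citet{LTCP}, whose arXiv version we refer to throughout, builds on the limit theory for random dot product graphs \citep{Athreya}. It splits the error into six matrices and bounds five of them. This requires concentration of the signal eigenvalues, a second-order estimate for the Procrustes rotation, and approximate commutation of that rotation with three powers of the eigenvalue matrices. The argument is written out for Model 2. It bounds the hardest term using exchangeability of the rows, which need not hold when the errors have different laws.

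Later work gives finer information by longer arguments. \citet{Cape} and \citet{Xie} prove row-wise limit theorems for general signal-plus-noise matrices; the latter obtains Berry--Esseen bounds, with the same linear term as ours, for bounded latent positions. For CMDS of bounded configurations, \citet{VAa,VAb} obtain error bounds and, under uniformly sub-exponential noise, a linear expansion valid for all rows at once. These works also use the Procrustes rotation of the eigenvectors. \citet{ZL} derive deterministic expansions for a range of low-rank estimators from a Riemannian Newton step.

Several of our ingredients are borrowed. Multiplication by $X(X^\top X)^{-1}$ is how \citet{Gower} adds a point to a configuration. Our formula for the rotated embedding is a square-root form of the Nystr\"om approximation \citep[see][]{TYUC}, which is exact at rank $d$. Inequality~\eqref{eq:sin} is the residual bound of \citet{DK}, and we include its short proof. Removing one row of the noise is the leave-one-out method of \citet{ZB} and \citet{AFWZ}, surveyed by \citet{CCFM}. What we add is the reduction in Lemma~\ref{lem:dec}, after which a second-moment version of that method suffices.

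\section{Main Results}

Let $\Phi(\cdot,\Sigma)$ be the distribution function of $\mathcal N(0,\Sigma)$. Each model has a variance function $v:[0,\infty)\to[0,\infty)$, from which we form
\[
\widetilde\Sigma(z)=\E\bigl[v(\|z-Z_1\|)(Z_1-\mu)(Z_1-\mu)^\top\bigr],
\qquad \Sigma(z)=\Xi^{-1}\widetilde\Sigma(z)\Xi^{-1}.
\]
Set $q_n=1$ in Models 1 and 2.

\subsection{Main Theorems}

The three theorems share one conclusion: there are $d\times d$ orthogonal matrices $W_n$ such that, for every fixed index $i$,
\begin{equation}\label{eq:clt}
\lim_{n\to\infty}\PP\Bigl\{\sqrt n\bigl[(\hat XW_n)_i-\sqrt{q_n}\,(Z_i-\bar Z)\bigr]\le\alpha\Bigr\}
=\int\Phi(\alpha,\Sigma(z))\,dF(z).
\end{equation}
This is convergence in distribution, so $\alpha\in\R^d$ ranges over the continuity points of the right side. Outside degenerate cases that means every $\alpha$; see Remark~\ref{rem:alpha}.

\begin{theorem}[CMDS of $\Delta^2=D^2+E$]\label{thm:1}
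In Model 1, \eqref{eq:clt} holds with $v(r)=\sigma^2/4$. The limit is therefore $\mathcal N(0,\frac{\sigma^2}{4}\Xi^{-1})$.
\end{theorem}

\begin{theorem}[CMDS of $\Delta=D+E$]\label{thm:2}
In Model 2, \eqref{eq:clt} holds with
\[
v(r)=\sigma^2r^2+\gamma r+\tfrac14(\xi-\sigma^4).
\]
\end{theorem}

\begin{theorem}[CMDS with missing entries]\label{thm:3}
In Model 3, suppose that $nq_n/\log^4n\to\infty$ and $q_n\to q_\infty\in[0,1]$. Then \eqref{eq:clt} holds with $v(r)=\frac14(1-q_\infty)r^4$.
\end{theorem}

\begin{remark}
These are Theorems 3.1--3.3 of \citet{LTCP}. Their hypothesis $\max_j\sum_kD_{jk}^2\gg\log^4n$ is not needed. Their third theorem leaves $q_n$ in the limiting covariance, where we have written $q_\infty$. If $q_n$ does not converge, our proof applies along every subsequence on which it does, so no case is lost.
\end{remark}

\begin{remark}\label{rem:alpha}
Suppose that $v(r)>0$ for all $r>0$. If $u^\top\widetilde\Sigma(z)u=0$, then $u^\top(Z_1-\mu)$ vanishes almost surely on $\{Z_1\ne z\}$. It is constant on the complement and has mean zero, so it vanishes almost surely and $u=0$. Hence $\Sigma(z)$ is invertible and \eqref{eq:clt} holds for every $\alpha$. This covers Model 1 with $\sigma>0$ and Model 3 with $q_\infty<1$. It covers Model 2 unless the errors take at most two values, because there $v(r)=\frac14\mathrm{Var}[(r+E_{jk})^2]$. When $\sigma=0$ recovery is exact.

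In the remaining cases the limit can jump, though only where a coordinate of $\alpha$ is zero, and jump points must in general be excluded. For example, take $d=1$, $F$ continuous and $q_n=1-n^{-3}$. With probability tending to one nothing is missing, and tightness forces $\hat XW_n=X$. At $\alpha=0$ the left side of \eqref{eq:clt} is then $\PP\{Z_1\le\mu\}<1$, while the right side is $1$.
\end{remark}

\section{Discussion}

The proof takes $W_n$ to be the orthogonal polar factor of $\hat X^\top X(X^\top X)^{-1}$. With this choice the eigenvectors of $XX^\top$ never appear, and no rotation has to be moved past a matrix of eigenvalues. The only random matrix estimate needed is that the rescaled noise has norm $o_P(n)$. The three models differ only in the verification of the moment bounds~\eqref{eq:mom} and in the formula for $v$.

The normalized remainder is $O_P(\log^2n/\sqrt{nq_n})$, and the Lyapunov sum for the linear term is $O(\log^4n/(nq_n))$. Both bounds tend to zero exactly under the sparsity hypothesis of Theorem~\ref{thm:3}. Second moments suffice because the theorems concern a fixed row. Statements about all rows simultaneously, such as those of \citet{VAb}, call for tail bounds and do not follow from this argument.

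\appendix
\section*{Appendix: Proofs of stated results}
\setcounter{section}{1}
\setcounter{theorem}{0}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and abbreviate $q=q_n$. Let $c=\sigma^2$ in Model 2 and $c=0$ otherwise. By \eqref{eq:gram},
\[
M:=q^{-1}\hat B=XX^\top+PNP,\qquad N:=-\tfrac12\bigl(q^{-1}\Delta^2-D^2-c\one\one^\top\bigr).
\]
The diagonal entries of $N$ equal $c/2$. In the three models, the entries above the diagonal are respectively
\[
-\tfrac12E_{jk},\qquad -D_{jk}E_{jk}-\tfrac12(E_{jk}^2-\sigma^2),\qquad -\tfrac1{2q}D_{jk}^2(\delta_{jk}-q).
\]
Given the points, they are independent with mean zero and variance $v_n(D_{jk})/q$. Here $v_n=v$ in Models 1 and 2, and $v_n(r)=\frac14(1-q_n)r^4$ in Model 3.

Fix $i$ and put $G=X^\top X$. Almost surely, $\max_{j,k\le n}D_{jk}^2=O(\log n)$ by the Borel--Cantelli lemma, $\bar Z\to\mu$, and
\begin{equation}\label{eq:slln}
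\frac Gn\to\Xi,\qquad \sum_j\|X_j\|^4=O(n),\qquad
\frac1n\sum_{j\ne i}v_n(D_{ij})X_jX_j^\top\to\widetilde\Sigma(Z_i).
\end{equation}
To obtain \eqref{eq:slln}, write $X_j=(Z_j-\mu)-(\bar Z-\mu)$ and apply the strong law given $Z_i$. \emph{From now on we condition on a sequence of points with these properties.} Thus $X$ is deterministic, $X_i=O(1)$, and constants may depend on the sequence. We take $n$ large enough that $G$ is invertible.

For a sufficiently large constant $C$, the number $\tau=C\log n/\sqrt q\ge1$ satisfies
\begin{equation}\label{eq:mom}
\E N_{jk}^2\le\tau^2,\qquad \E N_{jk}^4\le\tau^4/q,\qquad \E\max_{j,k}N_{jk}^2\le\tau^2/q .
\end{equation}
Indeed, in Models 1 and 2 we have $|N_{jk}|\le E_{jk}^2+O(\log n)$, and a union bound gives $\PP\{\max E_{jk}^2>K^2(2\log n+t)\}\le2e^{-t}$. Hence $\E\max N_{jk}^4=O(\log^4n)$, which implies all three bounds. In Model 3 they follow from $|\delta_{jk}-q|\le1$ and $\E(\delta_{jk}-q)^2\le q$. In all three models,
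\begin{equation}\label{eq:eps}
\varepsilon_n:=\sqrt{nq}\,\frac{\tau^2}{n}=\frac{C^2\log^2n}{\sqrt{nq}}\longrightarrow0 .
\end{equation}

Let $e$ be the $i$th coordinate vector of $\R^n$, and define
\[
V=XG^{-1},\qquad a=Ne,\qquad b=N\one/n .
\]
Then $X^\top V=I$, $PV=V$ and $\|V\|_F^2=\operatorname{tr}G^{-1}=O(1/n)$. One variance computation bounds every linear function of the noise that we shall meet.

\begin{observation}\label{obs}
We have
\[
\|a\|=O_P(\tau\sqrt n),\qquad \|NV\|+\|b\|=O_P(\tau),\qquad \|V^\top NV\|+\|b^\top V\|=O_P(\tau/n).
\]
Also, $\|a^\top A\|=O_P(\tau)\|A\|$ for any random $n\times d$ matrix $A$ independent of $a$.
\end{observation}

\begin{proof}
For deterministic $x,y\in\R^n$,
\[
\E(x^\top Ny)^2\le\tau^2(x^\top y)^2+\tau^2\sum_{j<k}(x_jy_k+x_ky_j)^2\le3\tau^2\|x\|^2\|y\|^2 .
\]
Summing over columns gives $\E\|L^\top NA\|_F^2\le3\tau^2\|L\|_F^2\|A\|_F^2$ for deterministic matrices $L$ and $A$. Choose these among $I$, $V$, $e$ and $\one/n$, and apply Markov's inequality. For the last claim, the case $L=e$ and independence give $\E[\|a^\top A\|^2\mid A]\le3d\tau^2\|A\|^2$.
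\end{proof}

Let $S$ and $U$ hold the $d$ largest eigenvalues of $M$ and their eigenvectors, so that $Y:=US^{1/2}=\hat X/\sqrt q$. Put
\[
Q=I-UU^\top,\qquad R=QV,\qquad T=Y^\top V .
\]
The next lemma is the heart of the proof. When the residual $R$ is small, its first identity says that $T$ is nearly orthogonal, and its second expands the $i$th row of $YT$.

\begin{lemma}\label{lem:dec}
If $S$ is positive definite, then
\begin{align}
T^\top T&=I+V^\top NV-R^\top MR,\label{eq:TT}\\
e^\top YT&=X_i^\top(I-GR^\top R)+(a-b)^\top(V-R).\label{eq:row}
\end{align}
\end{lemma}

\begin{proof}
Since $YY^\top=M(I-Q)$, we have
\[
YT=M(V-R).
\]
Multiplying on the left by $V^\top$ gives \eqref{eq:TT}, because $V^\top MV=I+V^\top NV$ and $MQ=QMQ$. Now multiply instead by $e^\top$, and use $e^\top M=X_i^\top X^\top+(a-b)^\top P$. We have $X^\top R=GV^\top QV=GR^\top R$. Moreover $U=MUS^{-1}$ and $PM=M$ give $PU=U$, so $P$ fixes $V-R=UU^\top V$. This proves \eqref{eq:row}.
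\end{proof}

The fluctuations come from the term $a^\top V$ in \eqref{eq:row}.

\begin{lemma}\label{lem:clt}
$\sqrt{nq}\,V^\top a$ converges in distribution to $\mathcal N(0,\Sigma(Z_i))$.
\end{lemma}

\begin{proof}
We have $\sqrt{nq}\,V^\top a=(G/n)^{-1}\sum_j\sqrt{q/n}\,N_{ij}X_j$. The summand with $j=i$ is $O(n^{-1/2})$. The others are independent and centered, and the sum of their covariance matrices tends to $\widetilde\Sigma(Z_i)$ by \eqref{eq:slln}. By \eqref{eq:slln} and \eqref{eq:mom}, the sum of their fourth moments is $O(q\tau^4/n)=O(\varepsilon_n^2)$. Lyapunov's theorem and $G/n\to\Xi$ finish the proof.
\end{proof}

The other terms are controlled by the following lemma, which we prove last.

\begin{lemma}\label{lem:rem}
With probability tending to one, $S$ is positive definite. Moreover,
\[
\|M\|=O_P(n),\qquad \|R\|=O_P(\tau/n),\qquad \|a^\top R\|=O_P(\tau^2/n).
\]
\end{lemma}

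\begin{proof}[Proof of Theorems \ref{thm:1}--\ref{thm:3}]
Substituting Observation~\ref{obs} and Lemma~\ref{lem:rem} into Lemma~\ref{lem:dec} gives
\[
T^\top T=I+O_P(\tau^2/n),\qquad e^\top YT=X_i^\top+a^\top V+O_P(\tau^2/n).
\]
As $\tau^2/n\to0$, the matrix $T$ is invertible with probability tending to one. Set $W_n=T(T^\top T)^{-1/2}$ when this is defined, and $W_n=I$ otherwise. This matrix is orthogonal and does not depend on $i$. Since $(T^\top T)^{-1/2}=I+O_P(\tau^2/n)$ and $X_i+V^\top a=O_P(1)$,
\[
(YW_n)_i=X_i+V^\top a+O_P(\tau^2/n).
\]
Multiplying by $\sqrt{nq}$, we obtain
\[
\sqrt n\bigl[(\hat XW_n)_i-\sqrt q\,X_i\bigr]=\sqrt{nq}\,V^\top a+O_P(\varepsilon_n).
\]
By \eqref{eq:eps} and Lemma~\ref{lem:clt}, the conditional law of the left side tends to $\mathcal N(0,\Sigma(Z_i))$ for almost every sequence of points. Dominated convergence, applied to the conditional expectations of bounded continuous functions, yields \eqref{eq:clt}.
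\end{proof}

To prove Lemma~\ref{lem:rem} we use one standard moment inequality \citep[Theorem I]{Tropp}. If $A$ is a finite sum of independent, centered, symmetric $n\times n$ random matrices $A^{(m)}$, then
\begin{equation}\label{eq:tropp}
(\E\|A\|^2)^{1/2}\le\bigl(\kappa\,\|\E AA^\top\|\bigr)^{1/2}+\kappa\,\bigl(\E\max_m\|A^{(m)}\|^2\bigr)^{1/2},
\qquad \kappa=4(1+2\lceil\log 2n\rceil).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rem}]
\emph{The spectral gap.} Apply \eqref{eq:tropp} to $A=N-\frac c2I$, with one summand for each pair $j<k$. The matrix $\E AA^\top$ is diagonal with entries at most $n\tau^2$, so \eqref{eq:mom} gives
\[
\|N\|=O_P\bigl(\tau\sqrt{n\log n}+\tau q^{-1/2}\log n\bigr)=O_P(n\varepsilon_n)=o_P(n).
\]
In particular $\|M\|=O_P(n)$. Let $\lambda\asymp n$ be the smallest eigenvalue of $G$. The event $\|N\|\le\lambda/4$ has probability tending to one. The deterministic inequalities below are asserted on this event; we never condition on it. By Weyl's inequality, $S\succeq\frac34\lambda I$ and $\|MQ\|\le\frac14\lambda$.

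\emph{The residual.} Let $A$ be any $n\times d$ matrix, and let $H\succeq\frac34\lambda I$ be a symmetric $d\times d$ matrix. The identity $QAH=(MQ)(QA)-Q(MA-AH)$ gives $\frac34\lambda\|QA\|\le\frac14\lambda\|QA\|+\|MA-AH\|$, that is,
\begin{equation}\label{eq:sin}
\|QA\|\le\frac2\lambda\,\|MA-AH\| .
\end{equation}
Take $A=V$ and $H=G$. Since $MV-VG=PNV$, Observation~\ref{obs} gives $\|R\|=O_P(\tau/n)$.

\emph{The term $a^\top R$.} We compare $R$ with a matrix independent of $a$. Let $N_0=N-ae^\top-ea^\top$. This is $N$ with its $i$th row and column set to zero, apart from the diagonal entry $-c/2$. Hence $N_0$ is independent of $a$, and $\|N_0\|\le\|N\|$. Define $M_0,S_0,U_0,Q_0,R_0$ from $N_0$ as $M,S,U,Q,R$ were defined from $N$. As before, $S_0\succeq\frac34\lambda I$ and $PU_0=U_0$.

The vector $M_0e=XX_i-\frac c2Pe-PN_0\one/n$ has norm $O(\sqrt n)$, so $e^\top U_0=e^\top M_0U_0S_0^{-1}$ has norm $O(n^{-1/2})$. Since $U_0$ is independent of $a$, Observation~\ref{obs} yields
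\[
\|MU_0-U_0S_0\|=\|P(ae^\top+ea^\top)U_0\|\le\|a\|\,\|e^\top U_0\|+\|a^\top U_0\|=O_P(\tau).
\]
By \eqref{eq:sin}, $\|QU_0\|=O_P(\tau/n)$. Now
$\|Q-Q_0\|_F^2=2d-2\|U^\top U_0\|_F^2=2\|QU_0\|_F^2$, and therefore
\[
\|R-R_0\|\le\sqrt{2d}\,\|QU_0\|\,\|V\|=O_P(\tau n^{-3/2}).
\]
In particular $\|R_0\|=O_P(\tau/n)$. Since $R_0$ is also independent of $a$, Observation~\ref{obs} gives
\[
\|a^\top R\|\le\|a^\top R_0\|+\|a\|\,\|R-R_0\|=O_P(\tau^2/n).\qedhere
\]
\end{proof}

\end{document}
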